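# EXISTENCE OF REAL AND COMPLEX LINEAR ICA MODELS: FROM LOCAL TO GLOBAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A smooth positive density belongs to a linear mixture of independent sources exactly when one basis diagonalizes all Hessians of its logarithm. We ask what happens if the basis may depend on the point. For positive $C^2$ densities on $\mathbb R^n$ or $\mathbb C^n$, local ICA models yield a global one provided that at each point at most one local source is exponential; with two this fails. On $\mathbb R^n$ we describe all positive $C^2$ densities with local ICA models and show that they are dense among all densities. For positive $C^4$ densities with negative definite logarithmic Hessian, it suffices that the Taylor polynomial of the log-density separates at each point, to order four in the real case and to order three in the complex case. Neither order can be lowered.

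## 1. INTRODUCTION

Linear independent component analysis (ICA) looks for coordinates in which a random vector is independent. Comon showed that these are essentially unique if at most one source is Gaussian [2]. Theis proved this, for real and for complex vectors, from the observation that independence makes the Hessian of the log-density diagonal [11]. This criterion is local, and Lin had already used the local geometry of the density to compute the mixing matrix [9]. However, both authors assume that one mixing matrix is valid everywhere.

In this work we ask whether that assumption can be deduced. *If a density looks like an ICA model near every point, with a mixing matrix and sources depending on the point, is it an ICA model?* The difficulty is that local models are not unique where sources are locally Gaussian, so matrices on overlapping neighbourhoods need not agree. It turns out that Gaussians are harmless. The obstruction comes from exponential sources, and the sharp condition has the same form as Comon's: there may be at most one. We then replace neighbourhoods by finitely many derivatives, and find that the real and the complex case differ.

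Point-dependent ICA has been used in algorithms, with one matrix for each cluster of data [6] and, recently, with one second-order frame for each point [3]. The search for a fixed basis that makes all Hessians sparse is studied in [1]. The closest mathematical work concerns flat Hessian metrics [10, 12], whose potentials are the solutions of our real third-order condition. We have not found the gluing question, or the theorems below, in this literature.

Section 2 fixes the notation, section 3 states the results, and section 4 proves them.

## 2. NOTATION

Let $\mathbb K\in\{\mathbb R,\mathbb C\}$ and $V=\mathbb K^n$ with $n\ge2$. Throughout, $p$ is a probability density that is positive on all of $V$, and $f=-\ln p$ is at least $C^2$. Derivatives are taken in the real sense. When they exist, we write
$$H_x=D^2f(x),\qquad T_x=D^3f(x),\qquad Q_x=D^4f(x).$$

Linear forms, coordinates, hyperplanes and projections are understood over $\mathbb K$. Coordinates $b_1,\dots,b_n$ have the dual basis $e_1,\dots,e_n$. A real multilinear form is *diagonal* in these coordinates if it vanishes whenever two of its arguments lie in different lines $\mathbb Ke_i$. For $\mathbb K=\mathbb C$, a diagonal Hessian thus consists of $2\times2$ blocks.

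Let $\mathcal B$ be the space of real symmetric bilinear forms on $\mathbb K$. For $q\in\mathcal B$ and a linear form $a$, put $a^*q=q(a\,\cdot,a\,\cdot)$. If $\mathbb K=\mathbb R$, we identify $\mathcal B$ with $\mathbb R$ and write $a^*q=q\,a^2$.

## 3. LOCAL AND GLOBAL ICA MODELS

We call $p$ an *ICA density* if it is the density of $\mathbf{AS}$ with $\mathbf A\in\mathrm{Gl}(n;\mathbb K)$ and $\mathbf S$ independent. Equivalently, one coordinate system makes every $H_x$ diagonal.

A *chart* is an open box $U=\{y:|b_i(y-x)|<\varepsilon\text{ for all }i\}$ on which $p(y)=\prod_i p_i(b_iy)$. On a chart,
$$H_y=\sum_i b_i^*h_i(b_iy)$$
with continuous $\mathcal B$-valued functions $h_i$. We say that $p$ is *locally ICA* if the charts cover $V$.

The $i$-th local source is *exponential at* $y$ if $\ln p_i$ is real affine near $b_iy$, that is, if $h_i$ vanishes there. The vectors $e_i$ of these sources span the largest $\mathbb K$-subspace $L_y$ that is annihilated by all Hessians near $y$. So their number does not depend on the chart.

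**Theorem 3.1 (Gluing of local models).** *Let $p$ be locally ICA. If at every point at most one local source is exponential, then $p$ is an ICA density. For both fields and every $n\ge2$, this becomes false if "one" is replaced by "two", even for smooth $p$.*

In the real case we can list all exceptions.

**Theorem 3.2 (Structure of real local models).** *Let $\mathbb K=\mathbb R$.*

*(a) The density $p$ is locally ICA if and only if its Hessian is a locally finite sum*
$$H_x=\sum_j h_j(a_jx)\,a_j^2,$$
*with continuous $h_j:\mathbb R\to\mathbb R$, such that for each $x$ the linear forms $a_j$ with $a_jx\in\operatorname{supp}h_j$ are linearly independent.*

*(b) Smooth positive locally ICA densities are dense in $L^1$ among all probability densities on $\mathbb R^n$.*

By (b), a test on a finite i.i.d. sample that has level $\alpha$ on the locally ICA densities has power at most $\alpha$ against every density. Yet by theorem 3.1, excluding pairs of exponential sources leaves nothing but ordinary ICA models.

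We now weaken the hypothesis to a pointwise one. Say that $p$ is *ICA of order $r$ at $x$* if $D^2f(x),\dots,D^rf(x)$ are diagonal in common coordinates, which we call *adapted at $x$*. No regularity is required of these coordinates as functions of $x$.

**Theorem 3.3 (Finite order).** *Let $f\in C^4$.*

*(a) Let $\mathbb K=\mathbb R$, and suppose that at no point $H_x$ and $T_x$ have a common non-zero null vector. If $p$ is ICA of order four at every point, then it is an ICA density.*

*(b) Let $\mathbb K=\mathbb C$, and suppose that every $H_x$ is positive definite. If $p$ is ICA of order three at every point, then it is an ICA density.*

*(c) For every $n\ge2$, neither order can be lowered, even if all eigenvalues of all $H_x$ lie in $[\frac12,2]$.*

For $\mathbb K=\mathbb R$ and $H>0$, order three says that the operators $H^{-1}T(w,\cdot,\cdot)$ commute. This is flatness of the metric $H$ [12, section 2]. Non-separated solutions on cones are known, for instance homogeneous functions of two variables [10, 12]. For (c) we construct one on the whole plane with uniformly bounded and uniformly definite Hessian. Part (b) shows that there is no complex counterpart.

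**Corollary 3.4.** *Let $f\in C^4$ with $H_x>0$ everywhere. If the union of the charts is dense in $V$, then $p$ is an ICA density.*

So different linear models on different regions, however these are shaped, cannot be joined into a new density of this class.

## 4. PROOF

The idea is that a source which is not locally Gaussian leaves a trace along an entire hyperplane. Non-parallel hyperplanes meet, and this allows us to compare distant local models.

### 4.1 Walls

**Definition 4.1.** *Let $a$ be a linear form and $e$ a vector with $a(e)=1$. The pair $(a,e)$* splits at $x$ *if $H_y(\mathbb Ke,\ker a)=0$ for all $y$ near $x$.*

In this case $f$ is, near $x$, the sum of a function of $ay$ and a function of $y-a(y)e$. Hence
$$H_y(\lambda e,v)=h(ay)(\lambda,av)\qquad(\lambda\in\mathbb K,\ v\in V)\tag{1}$$
for a continuous $\mathcal B$-valued function $h$. We call the germ of $h$ at $ax$ the *profile*. In a chart, $(b_i,e_i)$ splits with profile $h_i$.

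If $(a',e')$ also splits at $x$, with profile $h'$, then computing $H_y(\lambda e,\lambda'e')$ in two ways gives
$$h(ay)\big(\lambda,\lambda'a(e')\big)=h'(a'y)\big(\lambda a'(e),\lambda'\big).\tag{2}$$

**Remark 4.2.** *(i) The profile depends only on $a$ and $x$. If it is not the zero germ, then $a(L_x)=0$, and the splitting vectors for $a$ at $x$ form the coset $e+L_x$.*

*(ii) If $a$ and $a'$ are not parallel, both sides of (2) are constant near $x$. If moreover $h$ is non-constant, then $a(e')=0$.*

Indeed, (i) follows from (1) and from (2) with $a'=a$. For (ii), note that $ay$ and $a'y$ vary independently.

**Lemma 4.3.** *Let $p$ be locally ICA, and let $a$ split at $x$ with non-constant profile. Then $a$ splits with the same profile at every point of $W=\{a=ax\}$. Up to a scalar, it is a coordinate of every chart meeting $W$.*

We call $W$ a *wall* with direction $a$.

*Proof.* In a chart containing $x$, remark 4.2(ii) gives $a(e_i)=0$ whenever $b_i$ is not parallel to $a$. As $a\ne0$, some $b_i$ is parallel to $a$.

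The set of points of $W$ at which $a$ splits with the given profile is open in $W$. A chart around a limit point contains points of this set, so it has $a$ as a coordinate, with that profile. The set is therefore also closed, and equals $W$. □

**Lemma 4.4.** *Let $\mathcal W$ be a family of hyperplanes $W=\{a_W=t_W\}$, and let $e_W$ be vectors, such that:*

1. *$a_W(e_W)=1$, and $a_{W'}(e_W)=0$ if $W'$ is not parallel to $W$;*
2. *$H_x$ is independent of $x$ modulo $\sum_W a_W^*\mathcal B$;*
3. *each $H_x$ is diagonal in coordinates that include, up to scalars, all $a_W$ with $x\in W$.*

*Then $p$ is an ICA density.*

*Proof.* Choose one hyperplane from each parallel class. By 1, their forms are linearly independent, so the chosen hyperplanes have a common point. By 2, the coordinates given by 3 at this point make every $H_x$ diagonal. □

### 4.2 Proof of theorem 3.1

We apply lemma 4.4 to the family of all walls. Condition 3 holds by lemma 4.3. Condition 2 holds locally, hence globally, because in a chart around $x$ each $h_i$ is either constant near $b_ix$ or defines a wall.

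For condition 1 it suffices to find, for each wall $W$ with direction $a$, one vector $e_W$ such that $(a,e_W)$ splits at every point of $W$. Remark 4.2(ii), applied at a point of $W\cap W'$, then gives $a_{W'}(e_W)=0$.

The set $Z=\{x:L_x\ne0\}$ is open, and on it the line $L_x$ is locally constant. We have $Z\ne V$, since otherwise $f$ would be affine on all lines in one direction and $p$ would not be integrable.

In a chart, at most one $h_i$ vanishes on a non-empty open set, for otherwise the box would contain a point with two exponential sources. If there is such an $h_i$, we call the coordinate $b_i$ *marked*.

Let $x\in\partial Z$. A chart around $x$ has a marked coordinate $b_i$. The function $h_i$ vanishes on open sets arbitrarily close to $b_ix$, but on no neighbourhood of $b_ix$. So $b_i$ defines a wall through $x$, and by lemma 4.3 it is marked in every chart meeting this wall.

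Two such walls cannot be non-parallel, because a chart at a common point would have two marked coordinates. If $Z\neq\emptyset$, they therefore have a common direction $a_0$. Every component of $Z$ has a boundary point, so it meets a chart in which $a_0$ is marked. Consequently
$$a_0(L_x)\ne0\qquad\text{for all }x\in Z.$$

Now let $W$ be any wall, with direction $a$, and let $x\in W$. Using remark 4.2(i), define $e(x)$ as the unique splitting vector for $a$ if $x\notin Z$, and as the unique one with $a_0(e(x))=0$ if $x\in Z$.

The function $e(\cdot)$ is locally constant on $W$ away from $\partial Z$. At a point of $\partial Z$, take a chart with $a=b_j$ and marked coordinate $b_i$, which is parallel to $a_0$.

- If $i\ne j$, then $a_0(e_j)=0$.
- If $i=j$, then $W$ misses $Z$, because $a(L_y)=0$ for $y\in W$.

In both cases $e(y)=e_j$ for all nearby $y\in W$. Hence $e(\cdot)$ is constant on $W$, which proves the first assertion.

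For the counterexample, let $\vartheta:[0,\infty)\to\mathbb R$ be smooth with $\vartheta(r)\ge r-1$, and locally constant outside the intervals $[j-\frac1{10},j+\frac1{10}]$, $j=1,2,\dots$. Let $\chi\ne0$ be a smooth function on $\mathbb K$ supported in $|z|\le\frac1{10}$. Put
$$f(x)=\vartheta(|x_1|)+\vartheta(|x_2|+\tfrac12)+\chi(x_1-x_2)+\sum_{i>2}|x_i|^2+\text{const}.$$
Then $f$ is smooth and $e^{-f}$ is integrable.

If neither of the first two terms is locally constant at $x$, then $\big||x_1|-|x_2|\big|\ge\frac3{10}$, and the third term vanishes near $x$. So $p$ is locally ICA, with at most two exponential sources at each point.

Each of the forms $x_1$, $x_2$ and $x_1-x_2$ is the direction of a wall. If $p$ were an ICA density, lemma 4.3 would make all three coordinates of one system. This is impossible, since they are linearly dependent. □

### 4.3 Proof of theorem 3.2

**(a)** If $H$ has the stated form, then near $x$ only the terms with $a_jx\in\operatorname{supp}h_j$ are present. Completing these $a_j$ to coordinates gives a chart.

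Conversely, let $p$ be locally ICA. Choose one form $a$ for each wall direction, and let $C_a\subset\mathbb R$ be the set of levels of its walls. It is closed by lemma 4.3. We call the components of its complement *gaps*.

*Step 1: convexity.* For $c\ne0$, let $O$ be the open set of points at which $a$ splits with constant profile $c$. In a chart $U$, equation (1) for such a splitting reads
$$h_i(b_iy)\,b_i(e)=c\,a(e_i)\qquad(i=1,\dots,n).$$
Let $I=\{i:a(e_i)\ne0\}$. Then $y\in O\cap U$ if and only if each $h_i$ with $i\in I$ is a non-zero constant near $b_iy$ and $c\sum_{i\in I}a(e_i)^2/h_i(b_iy)=1$. The components of $O\cap U$ are therefore products of intervals.

It follows, by the usual Tietze–Nakajima argument, that each component $O'$ of $O$ is convex. To see this, fix $x\in O'$. The set of $y\in O'$ with $[x,y]\subset O'$ is open. Let $y\in O'$ be a limit of such points $y_j$, and suppose that $[x,y]$ first leaves $O'$ at $z$.

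Choose a short subsegment $[z^-,z^+]$ with $z$ in its interior and $z^-\in O'$, lying in a chart $U$. For large $j$, the corresponding subsegments of $[x,y_j]$ lie in the component $B$ of $O\cap U$ containing $z^-$. Thus $z^+\in\overline B$. Since $B$ is open and convex, $z\in B$, a contradiction. So the set is also closed in $O'$, and $O'$ is convex.

*Step 2: filling the gaps.* Let $(t_0,t_1)$ be a gap with a finite endpoint, say $t_0$. On the side of the gap, the profile of the wall $W=\{a=t_0\}$ equals a constant $c$. Suppose that $c\ne0$.

Small half-balls centred at the points of $W$ lie in $O$, and their union is connected. It lies in a convex component $O'$ whose closure contains $W$. Since $O$ contains no point of a wall with direction $a$, we get $O'=\{t_0<a<t'\}$ with $t'\le t_1$.

If $t'<t_1$, take a chart $U$ around a point at level $t'$. Then $O'\cap U$ is a product of intervals, so $a$ is a coordinate of $U$. As $t'\notin C_a$, the profile at that point is constant, and hence equal to $c$. The point would then belong to $O'$, which is false. So $a$ splits with profile $c$ on the entire slab $\{t_0<a<t_1\}$.

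In particular, the two endpoints of a bounded gap give the same constant: either both constants are zero, or the above applies. Define $h_a$ on each gap by this constant, and on $C_a$ by the values of the wall profiles. Near each level in $C_a$, the function $h_a$ agrees with the wall profile, so it is continuous. Call $a$ *present at $x$* if $ax\in\operatorname{supp}h_a$. We have shown that $a$ splits with profile $h_a$ wherever it is present.

*Step 3: independence.* Let two different directions $a,a'$ be present at $x$, with splitting vectors $e,e'$. By (2),
$$\gamma=h_a(ax)\,a(e')=h_{a'}(a'x)\,a'(e).$$
This number does not depend on the choice of $e$ or $e'$. By remark 4.2(ii), it is locally constant on the set where both directions are present, and it vanishes on the walls with direction $a$.

We can reach such a wall from $x$ within this set, by keeping $a'$ fixed and moving $a$ to the end of its gap if necessary. So $\gamma=0$. Both sides of (2) thus vanish near $x$, and since $h_{a'}$ is not the zero germ, $a'(e)=0$. The directions present at $x$ are therefore linearly independent.

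*Step 4: the remainder.* On a chart, $h_a\circ a$ is constant unless $a$ is parallel to a coordinate. By step 3, at most $n$ of these constants are non-zero. So the sum in
$$H^0=H_x-\sum_a h_a(ax)\,a^2$$
is locally finite. In a chart the terms with non-constant profile cancel, so $H^0$ is constant.

If $a$ is present at $x$ with splitting vector $e$, then (1) and step 3 give $H^0(e,\cdot)=0$. Write $H^0=\sum_l\pm c_l^2$ with linearly independent forms $c_l$. These vanish on all such vectors $e$. Evaluating a linear relation on these vectors shows that the $c_l$, together with the directions present at $x$, are independent. This is the required representation.

**(b)** Any density can be approximated in $L^1$ by $e^{-u}1_K$, where $K=[-\ell,\ell]^n$ and $u$ is continuous. The functions $(ax-t)_+$ span a dense subspace of $C(K)$ [8], so we may take
$$u=c_0+\sum_jc_j(a_jx-t_j)_+$$
with finitely many non-zero forms $a_j$. Add to $u$ the function $M\sum_i\big[(x_i-\ell)_++(-x_i-\ell)_+\big]$. The resulting $f$ has the same form as $u$. For large $M$, the function $e^{-f}$ is integrable, and it tends to $e^{-u}1_K$ in $L^1$ as $M\to\infty$.

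Fix a large $M$. Perturb the $t_j$ so that hyperplanes $\{a_j=t_j\}$ with linearly dependent forms never have a common point. This only requires avoiding finitely many proper linear conditions. For small $\varepsilon$, the slabs $\{|a_j-t_j|\le\varepsilon\}$ have the same property.

Finally, replace $s_+$ by a smooth function that is uniformly close to it and equals it for $|s|\ge\varepsilon$. Both changes alter $f$ by a uniformly small amount. After normalization, the density is locally ICA by (a). □

### 4.4 Proof of theorem 3.3(a)

In this section and the next, $p$ is ICA of order three at every point, and the non-degeneracy hypothesis of theorem 3.3(a) or (b) holds, according to the field. For $\mathbb K=\mathbb C$, let $J$ denote multiplication by $i$.

A rank-one projection $P$, with image $E$ and kernel $F$, is *active at $x$* if
$$H_x(E,F)=0,\qquad T_x(E,F,V)=0,\qquad T_x|_E\ne0.$$

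**Lemma 4.5.** *A projection $P_0$ that is active at $x_0$ extends to a $C^1$ field $P$ of active projections near $x_0$. Each $P(x)$ is a coordinate projection of every coordinate system adapted at $x$. If $p$ is ICA of order four everywhere, then $P$ is constant.*

*Proof.* Choose $w_0$ such that $G=H+T(w_0,\cdot,\cdot)$ is non-degenerate at $x_0$. In the complex case take $w_0=0$. In the real case a generic $w_0$ works, as one sees in adapted coordinates.

Choose $w_1\in E$ with $T_{x_0}(w_1,\cdot,\cdot)\ne0$, and define a real linear operator $M(x)$ by
$$G_x(Mu,v)=T_x(w_1,u,v).$$
Put $N=M^2$ if $\mathbb K=\mathbb R$, and $N=M^2-JM^2J$ if $\mathbb K=\mathbb C$. Then $N$ is $\mathbb K$-linear and $C^1$. It is diagonal in all coordinates adapted at $x$.

At $x_0$, the operator $M$ vanishes on $F$ and restricts to a non-zero $G$-symmetric operator on $E$. In both cases $N$ has positive real trace there, so $N(x_0)=\lambda P_0$ with $\lambda\ne0$. Let $P(x)$ be the spectral projection of $N(x)$ for the simple eigenvalue near $\lambda$. It is $C^1$, it is a coordinate projection of every adapted system, and it is active by continuity.

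Under the order-four hypothesis, $\partial_wG$ and $Q(w,w_1,\cdot,\cdot)$ are diagonal in suitable adapted coordinates at $x$. Hence so is $\partial_wN$, and
$$\partial_wP=\frac1{2\pi i}\oint(\zeta-N)^{-1}(\partial_wN)(\zeta-N)^{-1}d\zeta=0.\qquad□$$

In particular, two active projections at the same point are equal or have product zero. The germ of the extension is therefore unique.

**Lemma 4.6.** *If all the fields of lemma 4.5 are locally constant, then $p$ is an ICA density.*

*Proof.* Let $P=a(\cdot)e$ be active at $x_0$, and let $W=\{a=ax_0\}$. The set of $x\in W$ at which $P$ is active with $T_x|_E=T_{x_0}|_E$ is closed. It is also open: at such a point $(a,e)$ splits, so nearby $T_y|_E$ depends only on $ay$. Thus $P$ is active on all of $W$.

Apply lemma 4.4 to these hyperplanes, with $e_W=e$. Non-parallel ones meet, and the corresponding projections then have product zero. This gives condition 1. Condition 2 follows by integrating
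$$T_x=\sum_{P\text{ active at }x}T_x(P\,\cdot,P\,\cdot,P\,\cdot).$$
Condition 3 holds in adapted coordinates, by lemma 4.5. □

Lemmas 4.5 and 4.6 prove theorem 3.3(a).

### 4.5 Proof of theorem 3.3(b)

By lemma 4.6, it suffices to show that $dP=0$ for every field of active projections. We show that otherwise $T$ blows up along a straight line. The mechanism is a Riccati equation, as in the classical arguments for developable surfaces [5] and for hyperbolic systems [7].

Suppose that $dP\ne0$ on an open set, and work there. Write $P_w=\partial_wP$. This operator is complex linear, and it maps $E$ into $F$ and $F$ into $E$.

Differentiating $H(Pu,v)=H(u,Pv)$ shows that $P_w$ is $H$-symmetric, since the terms in $T$ cancel. Differentiating $T(Pu,y,v-Pv)=0$ gives
$$Q(w,u,y,v)=T(u,y,P_wv)\qquad(u,y\in E,\ v\in F,\ w\in V).\tag{3}$$

Let $J^*$ be the $H$-adjoint of $J$, and put $R=J^*J$. Thus $H(Ru,v)=H(Ju,Jv)$ and $RJ=JR^{-1}$. The operators $P$ and $P_w$ are $H$-symmetric and commute with $J$, so they commute with $R$.

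On $E$, the eigenvalues of $R$ are $\rho\ge1$ and $1/\rho$. Let $e\in E$ be an $H$-unit eigenvector for $\rho$. There is a vector $w$ with $P_we\ne0$, for otherwise complex linearity and symmetry would give $dP=0$. Hence $\rho$ is also an eigenvalue of $R|_F$.

*Step 1: $\rho$ is locally constant and $\rho>1$.* We have
$$H\big((\partial_wR)u,v\big)=T(w,Ju,Jv)-T(w,Ru,v).$$
So $\partial_wR$ vanishes on $E$ if $w\in F$, and on $F$ if $w\in E$. Also $\operatorname{tr}(P_wR^j)=0$ for all $j$, where traces are real.

It follows that $\operatorname{tr}(PR)=\rho+1/\rho$ has zero derivative along $F$. Likewise, all $\operatorname{tr}((I-P)R^j)$ have zero derivative along $E$. On a curve tangent to $E$, the spectrum of $R|_F$ is thus a fixed finite set. It contains the continuous function $\rho$, which must be constant on the curve. Therefore $\rho+1/\rho$ has zero derivative in all directions.

Extend $e$ to a $C^1$ field of unit eigenvectors in $E$. If $\rho=1$, any unit section of $E$ will do. Differentiating $H(Je,Je)=\rho H(e,e)$, the terms containing the derivative of $e$ cancel, and we obtain
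$$T(w,Je,Je)=\rho\,T(w,e,e).\tag{4}$$

If $\rho=1$, this holds for all $e\in E$. Then $T(w,\cdot,\cdot)|_E$ is a multiple of $H|_E$ for each $w$, and
$$T(e,e,e)=T(e,Je,Je)=T(Je,e,Je)=0.$$
This contradicts $T|_E\ne0$. Hence $\rho>1$, $H(e,Je)=0$ and $H(Je,Je)=\rho$.

*Step 2: $T|_E$ has a non-zero null vector.* Fix a non-zero vector $v\in F$ of the form $P_we$. It satisfies $Rv=\rho v$. For every $w$ we then have
$$P_wv=\omega(w)e,\qquad\omega(w)=H(v,P_we),$$
and the real linear form $\omega$ is not zero.

Suppose first that $\omega|_E\ne0$. Choose $k,w\in E$ with $k\ne0$, $\omega(k)=0$ and $\omega(w)=1$. By (3) and the symmetry of $Q$, for all $y\in E$ and $\zeta\in\mathbb C$,
$$T(k,y,\zeta e)=Q(w,k,y,\zeta v)=T(w,y,\zeta P_kv)=0.$$
So $k$ is a null vector.

Suppose next that $\omega|_F\ne0$. By (3), each vector $P_ww'-P_{w'}w$ with $w,w'\in F$ is null for $T|_E$. If all of them were zero, then for $w\in F$
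$$\omega(Jw)e=P_{Jw}v=P_vJw=JP_wv=\omega(w)Je.$$
This would force $\omega|_F=0$. So again there is a non-zero null vector.

Consequently there is an $H$-orthonormal real basis $k,m$ of $E$ with
$$T|_E=\mu\,H(m,\cdot)^3,\qquad\mu\ne0.$$
Equation (4) gives $H(m,Je)^2=\rho H(m,e)^2$. In particular, both numbers are non-zero. Up to signs, and locally with one choice of $\pm$,
$$k=\alpha e,\qquad m=\bar\alpha e,\qquad\alpha=(1\pm i/\sqrt\rho)/\sqrt2.$$
Thus $k$ and $m$ are $C^1$ fields.

*Step 3: the Riccati equation.* We have $\partial_kH=T(k,\cdot,\cdot)=0$. For $v\in F$, equation (3) gives
$$T(m,m,P_kv)=T(k,m,P_mv)=0.$$
Applying this to all complex multiples of $v$ gives $P_kv=0$, and so $P_k=0$ by symmetry. Along an integral curve of $k$, therefore, $H$ and $P$ are constant. So are $e$, $k$ and $m$, and the curve is a straight segment.

Write $P\,\partial_me=(\xi+i\eta)e$ with real $\xi,\eta$. Differentiating $H(e,Je)=0$ in direction $m$ gives
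$$(\rho-1)\eta=-\mu\,H(m,e)H(m,Je).$$
Differentiating $T(k,\cdot,\cdot)=0$ in direction $m$, and using $P\,\partial_mk=(\xi+i\eta)k$, gives
$$Q(m,k,m,m)=-T(\partial_mk,m,m)=-\mu\eta\,H(m,Jk).$$
Along the segment, $\mu=T(m,m,m)$ hence satisfies
$$\dot\mu=c\mu^2,\qquad c=\frac{H(m,e)\,H(m,Je)\,H(m,Jk)}{\rho-1}.\tag{5}$$
The number $c$ is constant along the segment. It is non-zero, because $Jk$ is not a real multiple of $k$.

*Step 4: blow-up.* Start at a point $x_0$ with projection $P_0$ and vector $k$. Choose the sign of $k$ so that $c\mu(0)>0$, and put $x(t)=x_0+tk$. Let $[0,t^*)$ be the maximal interval of this form on which the following hold:

- $H_{x(t)}=H_{x_0}$ and $T_{x(t)}(k,\cdot,\cdot)=0$;
- $P_0$ is active at $x(t)$;
- the extension of $P_0$ around $x(t)$ has non-zero derivative at $x(t)$.

By step 3, $t^*>0$. By (5), $t^*$ is finite and $|\mu|$ increases.

The first two properties thus persist at $x^*=x(t^*)$. Let $P$ be the extension of $P_0$ around $x^*$. By uniqueness, it agrees with the extensions around $x(t)$ for $t$ close to $t^*$.

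Since $\rho>1$ at $x^*$, the field $\alpha e$, with the fixed number $\alpha$, is defined and $C^1$ on a full neighbourhood of $x^*$. We choose its sign so that it equals $k$ on the segment. Let $\Phi_s$ be its flow, and fix $t_1<t^*$ close to $t^*$.

For $0\le s<t^*-t_1$, step 3 gives $P\circ\Phi_s=P$ near $x(t_1)$. Hence
$$dP_{x(t_1)}=dP_{x(t_1+s)}\circ D\Phi_s.$$
Letting $s\to t^*-t_1$ shows that $dP_{x^*}\ne0$. Steps 1–3 now apply at $x^*$ and continue all three properties beyond $t^*$. This contradiction proves (b). □

*Proof of corollary 3.4.* On a dense set of points, $p$ is ICA of order four. Normalize the adapted bases by $H(e_i,e_i)=1$. As the points converge to a given $x$, a subsequence of these bases converges. The limiting lines are $H_x$-orthogonal, so the limit is a basis. By continuity it makes $H_x$, $T_x$ and $Q_x$ diagonal. Theorem 3.3 applies. □

### 4.6 Proof of theorem 3.3(c)

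**Complex case.** If $H_x>0$, write $H_x(z,z)=z^*Cz+\operatorname{Re}(z^\top Sz)$, with $C$ positive definite Hermitian and $S$ symmetric. Whitening $C$ and then taking a Takagi factorization of $S$ makes both diagonal. This is the strong uncorrelating transform [4]. So order two holds automatically.

Take $f=\frac12|z|^2+\varepsilon\chi(z)+\text{const}$, with $\chi\ne0$ smooth and compactly supported and $\varepsilon$ small. For an ICA density, each diagonal block of $T$ is constant on hyperplanes. Here $T$ has compact support and is not zero, so $p$ is not an ICA density.

**Real case.** We construct the example for $n=2$ by means of an orthogonal net, the classical device for flat Hessian metrics (see [12, section 2]). For larger $n$, append independent standard Gaussians.

Let $\beta:\mathbb R\to[0,1]$ be smooth and compactly supported, with maximum $1$. Let $\Theta$ be smooth, zero on $(-\infty,1]$, and not identically zero on $[1,2]$. For small $\delta>0$ put
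$$\tau=\beta(u)+\beta(v),\qquad\theta(u,v)=\delta\,\Theta(\tau).$$
Then $\theta$ is non-zero and has compact support in $\mathbb R^2$. Solve
$$B'(\tau)=\delta\begin{pmatrix}1&\Theta'(\tau)\\-\Theta'(\tau)&0\end{pmatrix}B(\tau),\qquad B(0)=I,$$
and set $A=e^{-\delta\beta(v)}B(\tau)$. Uniformly, $A=I+O(\delta)$. Moreover,
$$dA=\Omega A,\qquad\Omega=\begin{pmatrix}\delta\beta'(u)\,du&d\theta\\-d\theta&-\delta\beta'(v)\,dv\end{pmatrix}.$$

Next solve
$$\eta_1=1-\int_{-\infty}^v\theta_u\,\eta_2\,dv,\qquad\eta_2=1+\int_{-\infty}^u\theta_v\,\eta_1\,du.$$
On functions with four bounded continuous derivatives, the integral operators have norm $O(\delta)$. So there is a solution, and $\eta_i=1+O(\delta)$.

For $\eta=(\eta_1du,\eta_2dv)^\top$, these equations give $d\eta=\Omega\wedge\eta$. Hence $A^{-1}\eta$ is closed, and equals $dx$ for a map $x:\mathbb R^2\to\mathbb R^2$. Its Jacobian is uniformly $I+O(\delta)$, so it is a global diffeomorphism.

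Regard $G=A^\top A$ as a function of $x$, and let $a_1,a_2$ be the rows of $A$. We have $dG=A^\top(\Omega+\Omega^\top)A$, together with $du=a_1/\eta_1$ and $dv=a_2/\eta_2$. Therefore
$$G=a_1^2+a_2^2,\qquad DG=2\delta\left(\frac{\beta'(u)}{\eta_1}\,a_1^3-\frac{\beta'(v)}{\eta_2}\,a_2^3\right).$$
The tensor $DG$ is totally symmetric, so $G=D^2f$ for some $f\in C^4$, by the Poincaré lemma. Since $G=I+O(\delta)$, we can normalize $e^{-f}$ to a density. The last display shows that this density is ICA of order three at every point.

Finally, choose a point with $\theta_u\ne0$. Near it $\beta'(u)\ne0$, so the first coordinate projection of the system $(a_1,a_2)$ is active. Its kernel rotates, because
$$\partial_ua_1=\delta\beta'(u)a_1+\theta_ua_2.$$
There are thus infinitely many active projections. By lemma 4.5, an ICA density with $H>0$ has at most $n$. □

## 5. CONCLUSION

Gaussian sources obstruct the uniqueness of linear ICA, and exponential sources obstruct the passage from local to global models. In each problem one such source is permitted. When the logarithmic Hessian is definite, the existence of a mixing matrix for a positive $C^4$ density is a pointwise algebraic condition, involving four derivatives for real signals and three for complex ones.

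Our arguments use positivity on the whole space, since walls must be able to meet. We have not classified the complex local models with two or more exponential sources. It would also be useful to have a quantitative form of theorem 3.3, bounding the distance to the ICA model by the pointwise errors of joint diagonalization.
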